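# A universal lifetime law for dynamical lottery tickets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical lottery ticket hypothesis asserts that a network of width $d$ can be replaced, before training, by one of width $\operatorname{polylog} d$ with the same training dynamics. We determine for how long such a replacement can work. We study two-layer networks with standard smooth activations, with both layers trained by SGD at an arbitrarily small step size. We construct one finite dataset on which *any* two networks at Wasserstein distance $W$ can be driven to different predictions in time $O(\log(1/W))$, merely by ordering the examples. The parameters stay bounded, and among such runs this time is optimal. Consequently, every width-$n$ compression of a randomly initialized network fails by time $O(\log n)$, even if the compressor knows the dataset. Polylogarithmic tickets fail by time $O(\log\log d)$, and at time $O(\log d)$ not one neuron can be removed. Random pruning attains the best possible lifetime up to a constant factor.

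## 1 Introduction

A lottery ticket is valuable because it can be trained in place of a much larger network. Wang et al. (2026a) proposed a very strong form of this idea. By matching moments of the $d$ neurons of a layer, each a point of $\mathbb R^m$, they obtain a weighted subnetwork of width
$$n=O\big(\log^m(d/\varepsilon)\big) \tag{1}$$
whose trained predictions agree with the original ones to accuracy $\varepsilon$. The subnetwork does not depend on the training run. They call this the dynamical lottery ticket hypothesis (LTH), and they use such compression to turn power-law scaling into stretched-exponential scaling.

Their theorem assumes that the trained prediction is analytic in the initial neurons. They expect this for finitely many steps, and they do not quantify how the constant in Eq. (1) depends on the length of training. A rough estimate shows why this matters. Even a linearly convergent method needs time of order $\log d$ to reach a loss of $d^{-\alpha}$, so the relevant horizon grows with the width.

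One might hope that longer training is cheap. Moment matching with $n$ neurons leaves an error of $\exp(-cn^{1/m})$ in every fixed analytic statistic. An exponential instability would need time $n^{1/m}$ to amplify such an error. We show that the true limit is exponentially shorter. Our contributions are:

1. A universal lifetime theorem: the time that SGD needs to separate two networks is, up to constants, the logarithm of their inverse Wasserstein distance (Section 4).
2. The optimal dependence of the dynamical LTH on the training time $T$: the necessary width is $\min\{d,e^{\Theta(T)}\}$ (Section 5).
3. Power-law lower bounds on the compression error at logarithmic times, for randomly sampled examples and, with a frozen outer layer, for full-batch gradient flow (Section 6).

The proofs are in the Appendix.

## 2 Problem Setting

**Weighted Networks.** A neuron is a point $\theta=(v,w)\in\mathbb R\times\mathbb R^{m-1}$, where $m\ge2$ is fixed. On input $x$ it computes $g_x(\theta)=v\,\sigma(w\cdot x)$. A weighted network is a probability measure $\mu=\sum_jc_j\delta_{\theta_j}$, with prediction
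$$f_\mu(x)=\sum_jc_j\,v_j\,\sigma(w_j\cdot x).$$
This is the model of Wang et al. (2026a), with the total weight normalized to one. The original network has $c_j=1/d$.

**Training.** One SGD step for the squared loss on an example $(x,y)$ is
$$\theta_j\leftarrow\theta_j+\eta\,\big(y-f_\mu(x)\big)\,\nabla g_x(\theta_j). \tag{2}$$
As in their compressed dynamics, the gradient of neuron $j$ is divided by $c_j$. A sequence of $k$ steps has *duration* $\eta k$. Initial neurons lie in a compact set $\Omega\subset\mathbb R^m$.

**Assumption 1.** The activation $\sigma$ is smooth, $\sigma'$ is bounded, and $\sigma'(0)\neq0$. Moreover, $\sigma^{(j)}(0)\ne0$ for all large $j$ of one parity. If $\sigma(0)=0$, we also require $v>|w|$ on $\Omega$.

Sigmoid and softplus satisfy the assumption for every compact $\Omega$. Tanh, GELU and SiLU satisfy it inside the cone $v>|w|$. Some restriction is necessary for tanh, because $\theta$ and $-\theta$ are the same neuron. By that symmetry, the assumption covers tanh networks with $v=\pm1$ and $|w|\le0.9$, for example.

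**Definition 1 (Lifetime).** Fix a finite dataset $\mathcal D$, a radius $R$ and a step size $\eta$. A *run* is a sequence of examples from $\mathcal D$, with repetitions allowed. It is fed to both $\mu$ and $\nu$, and all their neurons must keep norm at most $R$ along it. The *lifetime* $\tau(\mu,\nu)$ is the least duration of a run after which the two predictions differ by at least $1$ on some input of $\mathcal D$.

Both networks see the same examples in the same order, as the dynamical LTH prescribes. A *ticket* for $\mu$ may be any weighted network $\nu$ on $\Omega$, not necessarily a subnetwork.

**Notation.** We write $|\cdot|$ for the Euclidean norm. The Wasserstein distance is $W(\mu,\nu)=\min\mathbb E|\theta-\theta'|$, where the minimum is over couplings of $\mu$ and $\nu$. The constants $c,C>0$ may change from line to line. They never depend on the widths, the particular networks, or $\eta$.

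## 3 Related Works

**Compression and Lottery Tickets.** The LTH originates with Frankle and Carbin (2019). Most theory concerns the function that a pruned network represents. This includes the pruning theorem of Malach et al. (2020), the deep compression theorem of Wang et al. (2026b), and the neuron-pruning lower bound of Ferre' et al. (2026). The closest work is Wang et al. (2026a). Its lower bound is of order $\log^m d$, and is witnessed by a polynomial designed against the ticket. Our lower bound reaches $d$ itself, and is witnessed by a prediction of the trained network.

**Finite-Width Error over Time.** Grönwall estimates show that a sampled network follows its mean-field limit for a time logarithmic in the width (Mei et al., 2018). The easy half of our theorem is this standard argument. Glasgow et al. (2025) go beyond logarithmic time under stability conditions. In the other direction, arXiv:2612.44103 uses a purpose-built activation to show that the same mean-field predictions can require exponentially different sampled widths. These works concern random samples, whose low moments already fluctuate. A lower bound for compression must also defeat networks in which these fluctuations have been cancelled.

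**Control and Data Ordering.** Approximating diffeomorphisms through Lie brackets is a method of geometric control (Agrachev and Caponigro, 2009; Agrachev and Sarychev, 2022), and Lemma 1 follows it. Geshkovski et al. (2024) use mean-field interaction to separate and cluster measures in the forward pass of a transformer. Shumailov et al. (2021) show experimentally that the order of the data can steer SGD. Our new ingredient is a separation procedure that works for every pair of measures, uses finitely many fixed and inexact controls, and takes an optimal amount of time.

## 4 Universal Lifetime Theorem

We first show that a block of examples can apply a chosen map to all neurons at once. We then combine finitely many such blocks to separate any two networks.

### 4.1 The Order of the Data Programs the Neurons

When $|y|$ is large, Eq. (2) approximately follows the vector field $\pm\nabla g_x$, whatever the other neurons do. These fields grow at most linearly, so their flows generate a group $G$ of diffeomorphisms of $\mathbb R^m$. Call a map *reachable* on a compact set $K$ if it is a limit of elements of $G$, uniformly on $K$ together with first derivatives.

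Let $U=\mathbb R\times(0,\infty)^{m-1}$, and let $B\subset U$ be the closed unit ball centered at $o=(0,2,\dots,2)$. We use the coordinates $z=\theta-o=(a,b)$, where $a=v$ and $b\in\mathbb R^{m-1}$. The mean of $a$ under $\mu$ is $\bar a_\mu$.

**Lemma 1 (Reachable maps).** *Under Assumption 1:*

1. *An affine map with nonnegative determinant that sends a compact convex set $K\subset U$ into $U$ is reachable on $K$.*
2. *If $s$ is smooth and nondecreasing, then $(a,b)\mapsto(s(a),0)$ is reachable on $B$.*
3. *Some element of $G$ maps the convex hull of $\Omega$ into the interior of $B$.*

A *round* is a finite sequence of examples. When it is fed to $\mu$, the updates in Eq. (2) carry a point $z$ to a point $\Phi_\mu(z)$. The round *imitates* a rule $\varphi_\mu$ on $K$ with *accuracy* $\kappa$ if $E_\mu=\Phi_\mu-\varphi_\mu$ satisfies
$$|E_\mu(z)|\le\kappa,\qquad |E_\mu(z)-E_\nu(z')|\le\kappa\big(|z-z'|+W(\mu,\nu)\big) \tag{3}$$
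for all $z,z'\in K$ and all networks $\mu,\nu$ on $K$.

**Lemma 2 (Imitation by SGD).** *Let $\kappa>0$. Consider either a map reachable on a compact convex set, or the averaging rule $\varphi_\mu(z)=(\bar a_\mu/2,0)$ on $B$. There are a finite set of examples and constants $\eta_0,L$ such that, for every $\eta\le\eta_0$, some round of these examples imitates the rule with accuracy $\kappa$. Its duration and the norms of the neurons during it are at most $L$. For a reachable map, the Jacobian $D\Phi_\mu(z)$ is also $L$-Lipschitz in $(z,\mu)$.*

The averaging rule is where the interaction between neurons helps us. It contracts each network almost to a point while retaining a fixed fraction of the difference between the two means.

### 4.2 Separation in Logarithmic Time

The accuracy $\kappa$ is a constant, whereas the difference between the networks can be arbitrarily small and invisible to all low moments. The interaction also perturbs the two networks differently, by up to $\kappa W$ per round. The following procedure keeps a signal larger than this perturbation throughout.

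> **Algorithm 1: An order of examples that separates $\mu$ from $\nu$.**
>
> **Step 1 (flatten).** Shrink the networks until training acts almost affinely. Then squeeze them toward a line along which they still differ.
>
> **Step 2 (zoom).** Magnify an interval on which their distribution functions disagree, until it has constant length. Switch intervals whenever a larger disagreement appears.
>
> **Step 3 (sort).** Collapse the two sides of that interval to two points, until the difference of the means is comparable to $W$.
>
> **Step 4 (amplify).** Alternate averaging and stretching until the means differ by a constant.

**Theorem 1 (Universal lifetime).** *Under Assumption 1, there are a finite dataset $\mathcal D$ and constants $R,\eta_0,C$, depending only on $\sigma$ and $\Omega$, with the following property. For every $0<\eta\le\eta_0$ and any two distinct weighted networks $\mu,\nu$ on $\Omega$,*
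$$\frac1C\log\frac1{W(\mu,\nu)}-C\;\le\;\tau(\mu,\nu)\;\le\;C\log\Big(2+\frac1{W(\mu,\nu)}\Big).$$

The dataset is fixed before the networks are chosen. The constants are uniform as $\eta\to0$, so the effect does not come from an unstable step size.

The theorem also identifies what a long-lived ticket must do: it must be a good quantization of the original neurons. Among tickets at the same small Wasserstein distance, matching more moments can extend the lifetime by at most a constant factor.

## 5 Limits of the Dynamical Lottery Ticket Hypothesis

We keep the dataset and constants of Theorem 1. Let $\mu$ consist of $d$ equally weighted neurons, drawn independently from a law on $\Omega$. We assume only that one coordinate of this law has a bounded density. Constants may now depend on that bound.

**Theorem 2 (Optimal lifetime of a ticket).** *Let $0<\gamma<1/2$ and $\eta\le\eta_0$.*

1. *With probability at least $1-\gamma$, simultaneously for all $n<d$, every ticket $\nu$ with $n$ neurons satisfies*
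$$\tau(\mu,\nu)\le C\log(n/\gamma).$$
2. *For each $n\le d$, the ticket that keeps the first $n$ neurons with equal weights satisfies, with probability at least $1-\gamma$,*
$$\tau(\mu,\nu)\ge C^{-1}\log n-C\log(1/\gamma).$$

For fixed $\gamma$ and large $T$, the least width that survives until time $T$ is therefore
$$\min\{d,\;e^{\Theta(T)}\}.$$
Equation (1) may hold for each fixed training time, but its constant must be exponential in that time. A ticket of polylogarithmic width fails by time $O(\log\log d)$. By time $O(\log d)$, even a ticket with $d-1$ freely placed and freely weighted neurons fails.

The compressor may know $\mathcal D$ and $\eta$. Only the order is hidden from it, and this condition cannot be dropped. Suppose that a sequence of $k$ examples is known. Carathéodory's theorem gives weights on at most $(k+1)|\mathcal D|+1$ of the original neuron trajectories that reproduce every prediction on $\mathcal D$ at every step. By induction on Eq. (2), this subnetwork follows those trajectories when trained alone. A similar replay argument appears in arXiv:2612.21363.

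## 6 Consequences for Neural Scaling Laws

The stretched-exponential scaling law in the width relies on a compression error smaller than every power of $n$. At logarithmic times this fails even on average over ordinary SGD.

**Corollary 1.** *Draw the examples independently and uniformly from $\mathcal D$. On the event of Theorem 2(1), every ticket with $n<d$ neurons satisfies*
$$\mathbb E\max_{t\le C\log(n/\gamma)}\ \max_{(x,y)\in\mathcal D}|f_{\mu_t}(x)-f_{\nu_t}(x)|\;\ge\;(\gamma/n)^{C'/\eta},$$
*where $\mu_t,\nu_t$ are the networks at time $t$ and $C'=C\log|\mathcal D|$.*

Indeed, the separating run has $k\le C\eta^{-1}\log(n/\gamma)$ steps, and it is drawn with probability $|\mathcal D|^{-k}$. At a fixed step size, an expected tracking error of $d^{-\alpha}$ up to time $C\log(d/\gamma)$ thus requires width $d^{\Omega(1)}$.

A power law also holds when there is no order to choose. For this result we freeze the outer weights.

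**Theorem 3 (Full-batch training).** *Let $\sigma=\tanh$, freeze all outer weights at $1$, and draw $w_1,\dots,w_d$ independently and uniformly from the unit ball. There are three inputs $x_1,x_2,x_3$ and constants $c,C$ such that the following holds with probability at least $0.99$. For every ticket with $n\le c\sqrt d$ neurons in the unit ball, there are labels $|y_k|\le C$ for which full-batch gradient flow gives*
$$\max_{t\le C\log(2n)}\ \max_k|f_{\mu_t}(x_k)-f_{\nu_t}(x_k)|\ge c/n .$$

These results concern agreement with the wide network. They do not prevent a narrow network from reaching a small loss along a different trajectory.

## 7 Discussion and Outlook

We have determined, up to constants, the worst-case lifetime of every compression of a two-layer network. Moment matching can be far more accurate than sampling over a fixed time. Over long times the Wasserstein distance is what matters, and random pruning is already optimal in order.

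The result also distinguishes the two applications of permutation symmetry. In full-batch training with an analytic activation and bounded parameters, the gradient is analytic in the data on a neighborhood that does not shrink with time. Compressing the *dataset* to $n$ points perturbs the gradient by $\exp(-cn^{1/m})$, so Grönwall's inequality gives agreement for a time of order $n^{1/m}$. Neurons behave differently because training moves them and can magnify their fine arrangement.

The theory has limitations. Our dataset is constructed for the purpose, and its size and labels are large constants that we have not estimated. The constant error in Theorem 1 uses a worst-case order. For random orders and for full-batch training we prove only polynomial error. It remains to determine the lifetime on natural tasks, and to treat ReLU and Adam.

## A Lemmas and Proofs of Theorems

### A.1 Lemma 1

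For an open set $V$, let $\mathfrak g(V)$ be the set of smooth vector fields on $V$ whose time-$t$ maps, for all real $t$, are reachable on every compact set where they are defined. It contains every $\nabla g_x$.

Reachability is preserved by composition and by $C^1$ limits. The Trotter product formula and the commutator formula converge in $C^1$ on compact sets, so $\mathfrak g(V)$ is a Lie algebra. By continuous dependence of flows on their fields, it also contains every smooth field that is a locally $C^1$ limit of its elements. We show that $\mathfrak g(U)$ contains all smooth fields.

Fix a coordinate $u=w_k$, and put
$$X_P=\nabla\big(vP(u)\big)=P\,\partial_v+vP'\,\partial_u .$$
Take finite differences of $\nabla g_{te_k}$ in $t$ at $t=0$. This gives $X_{u^j}\in\mathfrak g(\mathbb R^m)$ whenever $\sigma^{(j)}(0)\ne0$. By Assumption 1, we obtain $X_P$ for every $P(u)=u^{j_0}Q(u^2)$, where $j_0$ is fixed and $Q$ is a polynomial. Such functions are $C^2$-dense on compact subsets of $(0,\infty)$. Hence $X_P\in\mathfrak g(U)$ for every polynomial $P$.

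The identities
$$[X_1,X_P]=P'\partial_u,\qquad [P\partial_u,X_u]=P\partial_v-vP'\partial_u$$
now give $P\partial_u$, $P\partial_v$ and $vP\partial_u$ for all polynomials $P$. Next,
$$[v^j\partial_u,\,vP\partial_u]=v^{j+1}P'\partial_u,\qquad [v^j\partial_u,\,P\partial_v]=v^jP'\partial_v-jv^{j-1}P\partial_u$$
give every polynomial field in the plane $(v,w_k)$.

To combine the planes, use $[Q\partial_v,\,w_k^j\partial_v]=-w_k^j(\partial_vQ)\partial_v$. By induction on $k$, it gives $Q\partial_v$ for every polynomial $Q$ in all the variables. Finally,
$$[Q\partial_v,\,v\partial_{w_k}]=Q\partial_{w_k}-v(\partial_{w_k}Q)\partial_v$$
gives the remaining polynomial fields. All smooth fields follow by density.

*Part 1.* Suppose first that the determinant is positive. Shrink $K$ to a tiny copy around one of its points. Apply the linear part of the map, written as a product of matrix exponentials. Then translate and expand. Each operation is a flow of an affine field, and all of them stay in $U$ by convexity. A zero determinant is a limiting case.

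*Part 2.* The map is the limit of $(s(a)+\zeta a,\zeta b)$ as $\zeta\downarrow0$. The straight path from the identity to the latter map consists of embeddings of $B$ in $U$. It is generated by a smooth time-dependent field. Freezing that field on short time intervals approximates its flow in $C^1$.

*Part 3.* If $\sigma(0)\ne0$, the flow of $\nabla g_0=\sigma(0)\partial_v$ translates $\Omega$ into the convex cone $v>|w|$. So we may assume that the convex hull of $\Omega$ lies in this cone. Let $e=(1,\dots,1)/\sqrt{m-1}$. Since $\sigma'(0)\ne0$, the field $\nabla(v\,w\cdot e)$ belongs to $\mathfrak g(\mathbb R^m)$. Its flow fixes the part of $w$ orthogonal to $e$. It sends $w\cdot e$ to $+\infty$ uniformly, because $v+w\cdot e$ is bounded below by a positive constant. Thus some element of $G$ maps the hull into $U$. Part 1 then moves the image into the interior of $B$. ∎

### A.2 Lemma 2

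*Reachable maps.* It suffices to treat $\varphi\in G$. Write it as a composition of flows of $\pm\nabla g_{x_i}$ for times $t_i>0$. Replace the $i$th flow by $\lfloor t_i/(\eta Y)\rfloor$ steps on the example $(x_i,\pm Y)$. Each is an Euler step of length $\eta Y$ for the field
$$\big(\pm1-f(x_i)/Y\big)\nabla g_{x_i},$$
where $f$ is the current prediction.

As long as the neurons are within distance $1$ of the exact trajectories, $f(x_i)$ is bounded and is Lipschitz in the current network with respect to $W$. Both bounds are independent of $Y$. Apply the discrete Grönwall inequality to the positions and to their first two derivatives in $z$. When $Y^{-1}+\eta Y$ is small, it confirms that the neurons stay within that distance, and it gives
$$\|\Phi_\mu-\varphi\|_{C^1}\le C_\varphi(Y^{-1}+\eta Y),\qquad \|\Phi_\mu-\Phi_\nu\|_{C^1}\le C_\varphi Y^{-1}W(\mu,\nu),\qquad \|D^2\Phi_\mu\|\le C_\varphi .$$
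Choose $Y$ large, and then $\eta_0$ small. All the claims follow, since the domain is convex.

*The averaging rule.* Choose an input $x_0$ with
$$N:=\sigma\big((2,\dots,2)\cdot x_0\big)\neq0 .$$
In the magnified coordinates $\theta=o+\zeta z$, a step on the example $(x_0,0)$ reads
$$z\leftarrow z-\eta\big(N^2\bar a\,e_1+O(\zeta)\big).$$
On bounded sets, the remainder also has Lipschitz constant $O(\zeta)$ in $z$ and in the network. By Grönwall's inequality, $\lfloor1/\eta\rfloor$ such steps imitate
$$z\mapsto z-\chi\bar a\,e_1,\qquad \chi=1-e^{-N^2},$$
on $|z|\le2$ with accuracy $O(\zeta+\eta)$.

Now return to the original coordinates. Precede these steps by a round imitating $(a,b)\mapsto\zeta(a,a,0,\dots,0)$ on $B$. Follow them by a round imitating $z\mapsto\big((z_2-z_1)/(2\chi\zeta),0\big)$ on $|z|\le5\zeta$. Both maps are reachable by Lemma 1(1). The three ideal rules compose to
$$(a,b)\mapsto\zeta(a,a,0,\dots)\mapsto\zeta(a-\chi\bar a_\mu,a,0,\dots)\mapsto(\bar a_\mu/2,0).$$
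Each rule is affine in the point and the mean. If the two intermediate spaces are magnified by $1/\zeta$, its coefficients are independent of $\zeta$. The errors in Eq. (3), measured in those coordinates, therefore add up to a constant factor. Choose $\zeta$ small compared with $\kappa$, then the accuracies of the two outer rounds small compared with $\zeta\kappa$, and finally $\eta_0$. ∎

### A.3 Two facts about the Wasserstein distance

The first fact is due to Bonnotte (2013, Lemma 5.1.4).

**Lemma 3.** *If two probability measures lie in a ball of radius $r$ in $\mathbb R^m$, then their distance satisfies $W\le C_m r^{m/(m+1)}SW^{1/(m+1)}$. Here $SW$ is the distance between their one-dimensional projections, averaged over directions. In particular, in some direction the projections are at distance at least $c_mr(W/r)^{m+1}$.*

For the second fact, let $\mu,\nu$ be networks on $B$, and let $W_a$ be the distance between their $a$-marginals. An *$(h,\delta)$-gap* is a pair of sets $A\subset\operatorname{supp}\mu$ and $A'\subset\operatorname{supp}\nu$ such that
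$$\mu(A)+\nu(A')\ge1+\delta,\qquad a'-a\ge h\quad\text{for all }(a,b)\in A,\ (a',b')\in A' .$$
We also allow the roles of $\mu$ and $\nu$ to be exchanged.

**Lemma 4.** *If $W_a>0$, there is a $(W_a/4,W_a/4)$-gap.*

*Proof.* Suppose not, and put $h=W_a/4$. The distribution functions of the marginals then satisfy $F_\mu(\alpha)\le F_\nu(\alpha+h)+h$ for all $\alpha$, and likewise with $\mu,\nu$ exchanged. With $F=\min(F_\mu,F_\nu)$, this gives
$$|F_\mu(\alpha)-F_\nu(\alpha)|\le F(\alpha+h)-F(\alpha)+h .$$
Integrating over $[-1,1]$ yields $W_a\le3h$, a contradiction. ∎

### A.4 Theorem 1

**The lower bound.** On the ball of radius $R$, the finitely many functions $g_x$ and $\nabla g_x$ are bounded and Lipschitz. Carry an optimal coupling along a run. The predictions differ by at most $C\,\mathbb E|\theta-\theta'|$, and one step multiplies this expectation by at most $1+C\eta$. At time $t$ the predictions thus differ by at most $Ce^{Ct}W(\mu,\nu)$. This proves the first inequality, for any finite dataset and any radius.

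**The dataset.** Let $\ell=1/200$. Fix a smooth nondecreasing function $S$ with
$$S(a)=50a\quad\text{for }|a|\le\ell/2,\qquad S(a)=\pm\tfrac12\quad\text{for }\pm a\ge\ell .$$
A *grid point* is a multiple of $\ell/8$ in $[-1,1]$. If $[\alpha,\alpha+h]\subset[-1,1]$ and $p$ is the grid point nearest its midpoint, then
$$S(\alpha+h-p)-S(\alpha-p)\ \begin{cases}\ge12h,&h\le3\ell,\\ =1,&h\ge3\ell.\end{cases} \tag{4}$$
In the first case, at least a quarter of the interval lies where the slope is $50$. In the second, the interval contains $[p-\ell,p+\ell]$.

Let $\Lambda=\operatorname{diag}(\frac12,\frac14,\dots,\frac14)$. Fix $\kappa>0$, sufficiently small in terms of $m$. We use the finitely many rules
$$z/2,\qquad \Lambda Qz,\qquad (S(a-p),0),\qquad (S(a-p)+a/4,\,0),\qquad (\bar a_\mu/2,0),$$
where $p$ ranges over the grid and $Q$ over a finite $\kappa$-net of $SO(m)$. Lemmas 1 and 2 provide rounds that imitate them on $B$ with accuracy $\kappa$ and a common constant $L$. Every rule takes values of norm at most $3/4$, so these rounds preserve $B$.

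We add an entry round and an exit round, described below. The dataset $\mathcal D$ consists of the examples in all these rounds. Lemma 2 supplies $R$ and $\eta_0$.

Put $W_0=\min\{W(\mu,\nu),1/2\}$. Each round has bounded duration, so it suffices to separate the networks in $C\log(1/W_0)$ rounds.

**Conventions.** From now on, $\mu,\nu,W$ refer to the current networks, and a superscript $+$ denotes the value after one round. Constants in $O(\cdot)$ depend only on $m$. For $z\in\operatorname{supp}\mu$ and $z'\in\operatorname{supp}\nu$, write $\Delta=z'-z$, and let $\Delta_a$ be its first coordinate. Equation (3) gives
$$\Delta^+=\varphi_\nu(z')-\varphi_\mu(z)+\mathrm{err},\qquad|\mathrm{err}|\le\kappa(|\Delta|+W). \tag{5}$$
If $\varphi$ does not depend on the network and $|\varphi(z)-\varphi(z')|\ge\lambda|z-z'|$, then
$$W^+\ge(\lambda-2\kappa)W. \tag{6}$$
Indeed, applying $\Phi_\mu$ to both networks leaves a distance of at least $(\lambda-\kappa)W$. Replacing $\Phi_\mu$ by $\Phi_\nu$ on $\nu$ costs at most $\kappa W$.

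Let $M=|\bar a_\mu-\bar a_\nu|$. Call the pair *exposed* if $M\ge W/4$. Steps 1–3 will produce an exposed pair with $M\ge W_0^C$.

**Entry.** The diffeomorphism of Lemma 1(3) is bi-Lipschitz on the convex hull of $\Omega$. A sufficiently accurate round for it places both networks in $B$. By Eq. (6), it leaves $W\ge cW_0$.

**Step 1 (flatten).** We reach either an exposed pair with $M\ge W_0^C$, or a pair with
$$W\ge W_0^C,\qquad |\Delta|\le3|\Delta_a|+W/5\quad\text{for all }z\in\operatorname{supp}\mu,\ z'\in\operatorname{supp}\nu. \tag{7}$$

Apply the round for $z/2$ a total of $k$ times. The distance $W$ never exceeds the diameter of the union of the supports. So each round multiplies that diameter by at most $1/2+2\kappa$, and it ends at most
$$r:=2(1/2+2\kappa)^k .$$
Meanwhile, Eq. (6) gives $W\ge cW_0(1/2-2\kappa)^k$. For small $\kappa$, it follows that $(W/r)^{m+1}/r\ge cW_0^{m+1}(3/2)^k$. We can therefore choose $k\le C\log(1/W_0)$ so that
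$$c_m\,r\,(W/2r)^{m+1}\ge(100L+1)\,r^2. \tag{8}$$
Both $r$ and $W$ are then at least $W_0^C$.

Suppose first that the vector means of the networks differ by at least $W/2$. Choose $Q$ to rotate the direction of this difference to within $\kappa$ of $e_1$, and apply the round for $\Lambda Q$. Averaging Eq. (5) over an optimal coupling gives
$$M^+\ge(1/4-3\kappa)W,\qquad W^+\le(1/2+2\kappa)W .$$
The pair is exposed, and we go directly to Step 4.

Otherwise, the networks remain at distance at least $W/2$ when each is centered at its own mean. For a unit vector $q$, let $\omega$ be the distance between the projections of the centered networks on $q$. We always have $\omega\le2W$. By Lemma 3 and Eq. (8), we can choose $q$ with $\omega\ge(100L+1)r^2$.

Now repeat the following operation. Choose $Q$ with $|Qq-e_1|\le\kappa$, and apply the round for $\Lambda Q$. Let $J$ be the Jacobian of $\Phi_\mu$ at some neuron of $\mu$, so that $\|J-\Lambda Q\|\le\kappa$. Replace $q$ by the unit vector $q^+=\lambda J^{-\top}q$, where $\lambda>0$ is the normalizing factor. Then
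$$\lambda=\tfrac12+O(\kappa),\qquad q^+=e_1+O(\kappa),\qquad q^+\cdot Jz=\lambda\,q\cdot z .$$

We first check that the difference along $q$ survives. After $t$ repetitions, the union of the supports has diameter $\rho\le0.6^tr$. On its convex hull, both $D\Phi_\mu$ and $D\Phi_\nu$ are within $2L\rho$ of $J$. Each centered network is therefore transformed by $J$, up to a displacement of at most $2L\rho^2$. Thus $\omega^+\ge0.4\,\omega-4L\rho^2$. Summing the errors gives, after $t$ repetitions,
$$2W_t\ge\omega_t\ge0.4^t\Big(\omega_0-10Lr^2\sum_{j\ge0}0.9^j\Big)\ge0.4^tr^2\qquad(t\ge1). \tag{9}$$

We next check that the other directions shrink faster. Let $\beta\ge0$ be the least number such that $|\Delta|\le2|q\cdot\Delta|+\beta$ for all pairs. Put $s=|q\cdot\Delta|$. Since $\Lambda=(I+e_1e_1^\top)/4$, Eq. (5) gives
$$|\Delta^+|\le\tfrac34s+\tfrac14\beta+O(\kappa)(s+\beta+W),\qquad |q^+\cdot\Delta^+|\ge\tfrac12s-O(\kappa)(s+\beta+W).$$
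Hence $\beta^+\le\beta/4+O(\kappa)(\beta+W)$. In particular, $\beta^+\le\beta/3$ as long as $\beta>W/10$.

We always have $\beta\le r$, and $1/3<0.4$. Comparison with Eq. (9) shows that $\beta\le W/10$ after some number $t$ of repetitions with $1\le t\le C\log(1/W_0)$. At that time $q=e_1+O(\kappa)$, and Eq. (7) follows.

**Step 2 (zoom).** We reach an $(h,\delta)$-gap with $h\ge3\ell$ and $\delta\ge W_0^C$. Throughout this step we maintain an $(h,\delta)$-gap together with the bounds
$$W_a\le4h,\qquad|\Delta|\le3|\Delta_a|+4h\quad\text{for all pairs}. \tag{10}$$
Lifting an optimal coupling of the $a$-marginals shows that these bounds imply $W\le16h$.

The same lifting applied to Eq. (7) gives $W\le3W_a+W/5$, so $W_a\ge W/4$. By Lemma 4, Eq. (10) holds at the start with $h=\delta=W_a/4\ge W_0^C$.

Suppose that $h<3\ell$, and name the networks so that $A$ belongs to $\mu$. Take an interval of length $h$ between the $a$-coordinates of $A$ and $A'$, and choose $p$ for it as in Eq. (4). Apply the round for $(S(a-p)+a/4,0)$. For every pair, the ideal difference is $Ie_1$ with $|I|\ge|\Delta_a|/4$, and
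$$|\mathrm{err}|\le\kappa(3|\Delta_a|+20h).$$
Consequently,
$$|\Delta^+|-3|\Delta_a^+|\le-2|I|+4|\mathrm{err}|\le h .$$
For a pair in $A\times A'$, Eq. (4) gives $I\ge12h+\Delta_a/4$, so $\Delta_a^+\ge2h$. The images of $A$ and $A'$ therefore form a $(2h,\delta)$-gap.

If $W_a^+\le8h$, keep this gap. Otherwise, replace it by the gap of Lemma 4, whose two parameters both equal $W_a^+/4>2h$. In either case Eq. (10) is restored and $h$ at least doubles. The parameter $\delta$ never falls below its initial value. After $C\log(1/W_0)$ rounds we have $h\ge3\ell$.

**Step 3 (sort).** Choose $p$ for the final gap, and apply the round for $(S(a-p),0)$. By Eq. (4), the set $A$ moves to within $\kappa$ of $(-1/2,0)$, and $A'$ moves to within $\kappa$ of $(1/2,0)$. Then repeat the round for $(S(a),0)$, which preserves these two properties.

Since $\mu(A)+\nu(A')\ge1+\delta$, there is a coupling under which $z\in A$ or $z'\in A'$ almost surely. Both events hold with probability at least $\delta$. Carry this coupling along, and put $V=\mathbb E|\Delta|$. At every round,
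$$W\le V,\qquad\delta/2\le V\le2 .$$
The ideal difference $I=S(a')-S(a)$ is almost surely nonnegative, because either $S(a)$ is minimal or $S(a')$ is maximal. Equation (5) therefore gives
$$V^+\le\mathbb EI+2\kappa V,\qquad M^+\ge\mathbb EI-2\kappa V\ge V^+-4\kappa V .$$
The quantity $V$ cannot halve more than $\log_2(4/\delta)$ times in a row. After the first round with $V^+\ge V/2$,
$$M^+\ge(1-8\kappa)V^+\ge\max\{W^+/2,\ \delta/4\}.$$
The pair is now exposed, with $M\ge W_0^C$.

**Step 4 (amplify).** Suppose that the pair is exposed and $M\le\ell$. Take an optimal coupling and apply the averaging round. By Eq. (5),
$$\mathbb E\big|\Delta^+-\tfrac12(\bar a_\nu-\bar a_\mu)e_1\big|\le2\kappa W\le8\kappa M .$$
All neurons now have $a$-coordinate within $\kappa$ of $\bar a_\mu/2$ or $\bar a_\nu/2$. They are thus within $\ell/2$ of a common grid point $p$, where $S(a-p)$ is linear with slope $50$.

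Apply the round for $(S(a-p),0)$. The difference becomes $25(\bar a_\nu-\bar a_\mu)e_1$, up to an error of expected norm $O(\kappa)M\le M$. The new mean difference is at least $24M$, and the new distance is at most $26M$. The pair is still exposed. After $C\log(1/W_0)$ repetitions we have $M>\ell$.

**Exit.** Let $x_0$ and $N$ be as in Section A.2. The affine map $(a,b)\mapsto\big(2a/(\ell|N|),0\big)$ is reachable on $B$. If it were applied exactly, the predictions at $x_0$ would differ by $2M/\ell>2$. A sufficiently accurate round leaves a difference of at least $1$. ∎

### A.5 Theorem 2

*Part 1.* Consider the coordinate whose density is bounded, say by $H$. Put
$$r_n=\frac{\gamma}{4H(n+1)^4}.$$
Suppose that some closed interval of length $r_n$ contains this coordinate for $k>d/(n+1)$ neurons. Since $n<d$, we have $k\ge2$. So there are at least $k^2/4>d^2/(4(n+1)^2)$ pairs of neurons whose coordinates are within $r_n$ of each other.

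The expected number of such pairs is at most $d^2Hr_n$. By Markov's inequality, such an interval exists with probability at most $\gamma/(n+1)^2$. Summing over $n$, with probability at least $1-\gamma$ there is no such interval for any $n<d$.

A ticket with $n$ neurons has a neuron of weight at least $1/n$. Under any coupling with $\mu$, at least $1/n-1/(n+1)$ of this weight must move a distance of at least $r_n/2$. Thus
$$W(\mu,\nu)\ge\frac{\gamma}{8H(n+1)^6},$$
and Theorem 1 applies.

*Part 2.* Partition $\Omega$ into $O(s^{-m})$ cells of diameter at most $s$. By the Cauchy–Schwarz inequality for the cell counts, the expected distance between an $n$-sample and its law is at most $s+C(s^{-m}/n)^{1/2}$. Take $s=n^{-1/(m+2)}$, and compare both networks with their common law. This gives $\mathbb E\,W(\mu,\nu)\le Cn^{-1/(m+2)}$. Markov's inequality and Theorem 1 finish the proof. ∎

### A.6 Theorem 3

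**The tasks.** Let $u=w\cdot e_1$, and take $x_k=k\zeta e_1$ for $k=1,2,3$. Only $u$ moves, and
$$\dot u=\sum_{k=1}^3\big(y_k-f(x_k)\big)\,k\zeta\operatorname{sech}^2(k\zeta u).$$
We have $\operatorname{sech}^2t=1-t^2+\frac23t^4+\cdots$. Inverting a Vandermonde matrix shows that combinations of the three functions $\operatorname{sech}^2(k\zeta u)$ approximate $1,u^2,u^4$ in $C^1[-3,3]$ as $\zeta\to0$.

For $s\in[1/8,7/8]$, let
$$P_s(u)=(u^2-s^2)(4-u^2).$$
Fix $\zeta$ small, and choose labels, continuously in $s$, whose contribution to $\dot u$ approximates $YP_s$. Since $|f|\le1$, a large constant $Y$ makes the contribution of the predictions relatively small. After time is rescaled by $Y$, the velocity field of every network is as close to $P_s$ in $C^1[-3,3]$ as we wish, at all times.

Hence the interval $[-3/2,3]$ is invariant. There are also constants $r\in(0,1/16)$ and $\lambda>0$, independent of $s$, such that on this interval the field has three properties:

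- Its derivative is at least $\lambda$ within distance $2r$ of $s$.
- Its derivative is at most $-\lambda$ within distance $2r$ of $-s$ and of $2$.
- At distance at least $r$ from these three points, it has the sign of $P_s$ and magnitude at least $\lambda$.

**A threshold at which the masses differ.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2dt^2}$ the probability that an empirical distribution function is anywhere more than $t$ from the true one. We work on the event that the error for $u$ is at most $2/\sqrt d$, which has probability above $0.99$. The density of $u$ is bounded above and below on $[1/8,7/8]$.

Put $h=1/(6(n+1))$. Some open interval of length $3h$ in $[1/4,3/4]$ contains the coordinate of no neuron of $\nu$. Let $s_1<s_2$ be its trisection points. Fix a small $\epsilon>0$, and assume $n\le c\sqrt d$ with $c$ small in terms of $\epsilon$. Then
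$$\mu(s_1<u\le s_2)\ge c_1h,\qquad\mu(|u-s_i|\le\epsilon h)\le C\epsilon h,$$
where $c_1$ and $C$ do not depend on $\epsilon$. Since $\nu(u>s_1)=\nu(u>s_2)$, some $s_*\in\{s_1,s_2\}$ satisfies
$$|D|\ge c_1h/2,\qquad D:=\mu(u>s_*)-\nu(u>s_*).$$

**The choice of labels.** Let $T=C_1\log(1/(\epsilon h))$, with $C_1$ large. Let $\xi(t)$ be the trajectory from $s_*$ in the field of $\mu$. We have $\xi(T)>s$ when $s=s_*-1/8$, and $\xi(T)<s$ when $s=s_*+1/8$. By continuity, some $s$ gives $\xi(T)=s$. Fix this task. Then $\xi$ stays within $r$ of $s$ throughout $[0,T]$, since a trajectory outside that interval cannot enter it.

**Separation.** Suppose that all three predictions agree to within $\epsilon^2h$ on $[0,T]$. The two velocity fields then differ by at most $C\epsilon^2h$.

Consider a neuron of either network that starts at distance at least $\epsilon h$ from $s_*$. This includes every neuron of $\nu$. For small $\epsilon$, its distance from $\xi$ grows at exponential rate at least $\lambda/2$ until it leaves $[s-2r,s+2r]$ on its own side of $\xi$. Within a bounded further time, it reaches the contracting interval around $-s$ or around $2$. Let $\xi_-$ and $\xi_+$ be the trajectories from these two points in the field of $\mu$. For $C_1$ large, the neuron is within $C\epsilon h$ of the corresponding $\xi_\pm(T)$ at time $T$.

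The remaining neurons of $\mu$ have mass at most $C\epsilon h$. Therefore
$$f_{\mu_T}(x_1)-f_{\nu_T}(x_1)=D\,\big[\tanh(\zeta\xi_+(T))-\tanh(\zeta\xi_-(T))\big]+O(\epsilon h).$$
The bracket is bounded below by a positive constant. For a sufficiently small fixed $\epsilon$, the right side exceeds $\epsilon^2h$ in magnitude. This is a contradiction, so the predictions differ by more than $\epsilon^2h\ge c/n$ at some time up to $T$. ∎
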